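# Separable Blind Deconvolution and Demixing with Half the Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $S$ sources share one coding matrix, separable blind deconvolution and demixing determines them only up to a change of basis, which must be found from normalization constraints. We ask whether the sources can be separated by so few receivers that these constraints leave a continuum of solutions. For random channels they can. Uniqueness requires $S$ receivers over the reals and $2S-1$ over the complex numbers, yet the solution of minimal volume is accurate with slightly more than $S/2$ and $S$ receivers, respectively. These thresholds are sharp: slightly below them, for long channels, no estimator is correlated with the sources.

## I. Introduction

Suppose that $R$ receivers hear $S$ sources through unknown channels, so that receiver $r$ records
$$y_r=\sum_{s\in[S]}x_s\circledast w_{rs}.$$
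Under subspace priors, such problems can be lifted to low-rank matrix recovery [2]. The demixing guarantees in [3], [4], and recently [5], give each source its own code. Weitzner and Giryes [1] let all sources use one code. Each receiver then recovers a rank-$S$ matrix on its own, and the sources are known up to an invertible $S\times S$ matrix.

To find this matrix, [1] assumes that the kernels, and possibly the signals, have unit norm. Its experiments succeed with $R=S+1$ in the first case and $R=S$ in the second, and the latter is conjectured to suffice in general. The range $R<S$, where there are too few equations, is left outside the method.

Related problems appear in source separation. Kernels of dimension one give the constant modulus problem, for which the identifiability of the mixing matrix has been studied [6], [7]. In independent component analysis, whitening reduces the unknown matrix to a rotation and so removes about half of its parameters [8], and the optimal sample size is known up to constants [10]. Volume criteria are also established, for instance in blind MIMO decoding [9]. We know of no guarantee for the model of [1] below the equation count, and of no lower bound valid for all estimators.

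**Contribution.** We ask how many receivers are needed to *estimate* the sources, as opposed to making the equations uniquely solvable. The answer is half as many. The transition is of all-or-nothing type, in the sense of [11]. We also determine the uniqueness threshold, which proves the conjecture of [1] over $\mathbb R$ and disproves it over $\mathbb C$. The results concern the number of receivers; we do not claim a polynomial-time algorithm.

**Notations.** The field $\mathbb F$ is $\mathbb R$ (with $\beta=1$) or $\mathbb C$ (with $\beta=2$). We write $\|\cdot\|$ for the Euclidean and operator norms, and $u_s$ for column $s$ of $U$. The group $\mathcal U$ is $O(S)$ or $U(S)$, with Haar probability measure $\mu$. The set $\mathcal P\subset\mathcal U$ consists of the permutation matrices with arbitrary signs or phases. The letters $c,C$ denote positive absolute constants that may change from line to line.

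## II. The problem setup

Let $M\in\mathbb F^{N\times S}$ hold the subspace coefficients of the signals, and $H_r\in\mathbb F^{K\times S}$ those of the kernels at receiver $r$. The measurement $y_r$ is a known linear function of
$$Z_r=MH_r^*,$$
and the first stage of [1] recovers $Z_r$. We take $Z_1,\dots,Z_R$ as given. A lower bound in this setting therefore also applies to the raw measurements, whatever their length.

Throughout, $K>S\ge2$ and $M$ has rank $S$. The kernels $h_{rs}$ are independent and uniform on the unit sphere of $\mathbb F^K$, that is, normalized Gaussian vectors as in the experiments of [1].

A factorization $Z_r=\hat M\hat H_r^*$, $r\in[R]$, with $S$ columns is *normalized* if all columns of all $\hat H_r$ have unit norm. It is *two-sided normalized* if the columns of $\hat M$ do too. Every factorization has the form
$$\hat H_r=H_rT,\qquad \hat M=MT^{-*} \tag{1}$$
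with $T$ invertible. Transformations $T\in\mathcal P$ cannot be detected, so uniqueness is always meant up to $\mathcal P$.

## III. Minimum-volume vector recovery

### A. Choosing the basis transformation

We select a normalized factorization that minimizes the volume $\det(\hat M^*\hat M)$. Starting from any factorization $Z_r=\tilde M\tilde H_r^*$, such as the one given by an SVD of $[Z_1,\dots,Z_R]$, this means solving
$$\max_{T}\ |\det T|\qquad\text{s.t.}\qquad \|\tilde H_rt_s\|=1,\quad r\in[R],\ s\in[S]. \tag{2}$$
The feasible set is compact, so a solution exists. As in [1], there are $S^2$ variables.

The reason to expect a gain is the following. The stacked kernels are nearly orthogonal, so by Hadamard's inequality they nearly solve (2). Hence, for any maximizer, the matrix $T$ in (1) is nearly unitary, and unitary matrices have half as many parameters.

### B. Vector recovery guarantees

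**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $R=\beta S/2+m$ with $m\ge C$. With probability at least $1-3e^{-S}$, for every $M$ and every minimum-volume normalized factorization there is $\Pi\in\mathcal P$ such that*
$$\frac1{RS}\sum_{r}\|\hat H_r-H_r\Pi\|_F^2+\frac{\|\hat M-M\Pi\|_F^2}{S\|M\|^2}\le\frac{e^{CS/m}}{K}.$$

Thus $R\ge(1+\epsilon)\beta S/2$ gives a mean squared error $O_\epsilon(1/K)$ for large $S$, with no assumption on the signals beyond their rank. The next theorem shows that the constant $\beta/2$ is optimal, even when the signals are known to be orthonormal.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Let $S\to\infty$, $K/S\to\infty$ and $R\le(1-\epsilon)\beta S/2$. Let $M=JO$, where $J$ is a known matrix with orthonormal columns and $O\sim\mu$ is independent of the kernels. Then any estimates $\hat m_t,\hat h_{rt}$, $t\in[S]$, of norm at most one satisfy, uniformly in $r$,*
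$$\mathbb E\,\frac1S\sum_s\max_t|\hat m_t^*m_s|\to0,\qquad \mathbb E\,\frac1S\sum_s\max_t|\hat h_{rt}^*h_{rs}|\to0.$$

For comparison we locate the uniqueness threshold. Its proof, in App. C, is a dimension count together with an example.

**Theorem 3.** *Let $R_0=\beta(S-1)$.*

*(a) If $R\ge R_0+2$, the normalized factorization is almost surely unique.*

*In (b) and (c), let $M$ have independent uniform unit columns, independent of the kernels.*

*(b) The two-sided normalized factorization is almost surely unique if and only if $R\ge R_0+1$.*

*(c) If $R<R_0$, then almost surely the two-sided normalized factorizations near the true one form, modulo phases, a manifold of dimension $S(R_0-R)$.*

Table I collects the three results.

*Table I. Number of receivers for $S$ sources.*

| | Real | Complex |
|---|---|---|
| No correlation (Th. 2) | $R\le(1-\epsilon)S/2$ | $R\le(1-\epsilon)S$ |
| Error $O_\epsilon(1/K)$ (Th. 1) | $R\ge(1+\epsilon)S/2$ | $R\ge(1+\epsilon)S$ |
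| Two-sided uniqueness (Th. 3) | $R\ge S$ | $R\ge2S-1$ |

## IV. Proof of the main theorem

We first reduce Th. 1 to a rigidity property: unitary matrices that nearly satisfy the constraints lie near $\mathcal P$. We then prove this property by a first moment argument. The difficulty is that the constraints degenerate near every block diagonal matrix, which rules out a plain net argument. We bound the degeneracy by a product over columns, and integrate that product using a Brascamp–Lieb inequality. The standard tools are stated in App. A.

By Th. 3(a) we may assume $R\le2S$. Then $S\ge m/2$, so $S$ and $K$ exceed any prescribed absolute constant.

### A. Preliminary definitions

Let
$$\Gamma_r=H_r^*H_r,\qquad \bar\Gamma=\frac1R\sum_r\Gamma_r,\qquad W_r=\sqrt K(\Gamma_r-I).$$
Each $W_r$ has zero diagonal. Let $\mathcal B(y,z)$ be the projection of $(\operatorname{Re}y^*W_rz)_{r\in[R]}$ onto $\mathbf 1^\perp\subset\mathbb R^R$. Set
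$$q(u)=\mathcal B(u,u),\qquad F(U)=\Big(\sum_s\|q(u_s)\|^2\Big)^{1/2}.$$
If $\|H_rt\|=1$ for all $r$, then $t^*W_rt$ does not depend on $r$, and so $q(t)=0$.

Fix an integer $1\le\ell<S$. In this section $\ell=\lfloor S/16\rfloor$. For a unit vector $u$ define

- $d(u)=1-\|u\|_\infty^2$, its squared distance to the coordinate axes;
- $a(u)$, the sum of the $S-\ell$ smallest numbers $|u_i|^2$;
- $b(u)$, the sum of the $\ell$ smallest numbers $|u_i|^2$.

For $U\in\mathcal U$ and $\eta>0$ put
$$\Phi(U)=\prod_s\Big(1+\frac{d(u_s)}{\eta^2}\Big),\qquad\Psi(U)=\prod_s\Big(1+\frac{a(u_s)}{\eta^2}\Big).$$
The matrix $D_{is}=|U_{is}|^2$ is doubly stochastic. We write $\Lambda=I-D^TD$, and $\det{}'\Lambda$ for the determinant of $\Lambda$ on $\mathbf 1^\perp$.

The following two lemmas are proven in App. B. The second adapts the compressible vector argument of [14].

**Lemma 4** (Operator norm bound). *Whenever $K>S$ and $R\le2S$, with probability at least $1-e^{-S}$,*
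$$\big\|(\operatorname{Re}y^*W_rz)_{r\in[R]}\big\|\le C_1\sqrt S\,\|y\|\|z\|\qquad\text{for all }y,z. \tag{3}$$

We take $C_1\ge1$. Since $q(u)-q(v)=\mathcal B(u+v,u-v)$, (3) gives
$$\|q(u)-q(v)\|\le C_1\sqrt S\,\|u+v\|\|u-v\|. \tag{4}$$

**Lemma 5** (Sparse solutions). *Outside an event of probability $e^{-S}$, (3) implies*
$$d(u)\le C_2\big(a(u)+\|q(u)\|^2/S\big)\qquad\text{for all unit }u. \tag{5}$$

### B. Sufficient conditions for recovery

**Lemma 6.** *Assume (3), and let $T$ be the matrix in (1) for a minimum-volume normalized factorization. Then $\|\bar\Gamma\|\le3/2$, $\|T^{-1}\|\le C$, and there is $U\in\mathcal U$ with*
$$\|T-U\|_F^2\le CS/K,\qquad F(U)^2\le CS^2/K.$$

*Proof.* By (3), $\|\sum_rW_r\|\le C_1\sqrt{RS}$. As $R\ge S/2$, we get $\|\bar\Gamma-I\|\le C_1\sqrt{2/K}\le1/2$. Using $\operatorname{Tr}\bar\Gamma=S$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$-\log\det\bar\Gamma\le\|\bar\Gamma-I\|_F^2\le CS/K.$$
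The true factorization is normalized, so minimality gives $|\det T|\ge1$. The matrix $Y=\bar\Gamma^{1/2}T$ has unit columns, and hence its singular values satisfy
$$\sum_j(\sigma_j-1)^2\le\sum_j(\sigma_j^2-1-2\log\sigma_j)=-\log|\det Y|^2\le CS/K.$$
Every term of the middle sum is nonnegative, and $S/K<1$. Thus $\sigma_j\ge c$, which bounds $\|T^{-1}\|$.

Let $U$ be the unitary polar factor of $Y$. Then $\|Y-U\|_F^2\le CS/K$, and $\|T-Y\|_F^2\le S\|\bar\Gamma^{-1/2}-I\|^2\le CS/K$. Finally $q(t_s)=0$ and $\|t_s\|^2\le2$, so (4) gives the bound on $F(U)$. ∎

### C. Covariance of the constraints

By phase invariance, the entries of $W_r$ above the diagonal are centered and uncorrelated, and circular when $\mathbb F=\mathbb C$. They have variance one. So for Hermitian $A$,
$$\operatorname{Var}\operatorname{Tr}(AW_r)=\frac2\beta\sum_{i\ne j}|A_{ij}|^2. \tag{6}$$
Taking $A=U\operatorname{diag}(x)U^*$ shows that $(q(u_s))_s$ has covariance $\frac2\beta\Lambda\otimes I_{R-1}$. The next lemma controls this covariance column by column. Part (i) is used for Th. 1 and part (ii) for Th. 2.

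**Lemma 7** (Determinant bounds). *For all $U\in\mathcal U$, $1\le\ell<S$ and $\eta>0$,*

*(i)* $\det(I+\Lambda/\eta^2)\ge e^{-2S/\sqrt\ell}\,\Psi(U)^{1-4S/\ell^2}$;

*(ii)* $\det{}'\Lambda\ge e^{-2S/\sqrt\ell}\prod_sa(u_s)\,b(u_s)^{4/\ell}$.

*Proof.* Write $a_s=a(u_s)$ and $b_s=b(u_s)$. We compare $D^TD$ with a stochastic matrix whose entries are small.

Let $\theta_s$ be the $\ell$th largest entry in column $s$ of $D$. If $a_s>0$, set
$$P_{is}=\frac{\min(D_{is},\theta_s)}{\ell\theta_s+a_s},$$
and otherwise set $P_{is}=1/S$. Each column of $P$ is a probability vector with entries at most $1/\ell$, and $a_sP_{is}\le D_{is}$. Therefore $Q=P^TD$ has row sums one, and
$$b_t/\ell\le Q_{st}\le1/\ell,\qquad (D^TD)_{st}\ge a_sQ_{st}.$$
Let $\Delta=\operatorname{diag}(a_s)$. Both $\Lambda$ and $\Delta(I-Q)$ have zero row sums and nonpositive off-diagonal entries. By Fact 4, every principal minor of $\Lambda$ is at least the corresponding minor of $\Delta(I-Q)$, which is nonnegative.

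We also need an eigenvalue estimate. Consider a matrix with entries in $[0,1/\ell]$ and row sums at most one. Its squared Frobenius norm is at most $S/\ell$. So its eigenvalues satisfy $\sum|\lambda_j|\le S/\sqrt\ell$, and at most $4S/\ell$ of them have modulus above $1/2$. The others obey $|1-\lambda_j|\ge e^{-2|\lambda_j|}$. Hence any collection of its eigenvalues with $|\lambda_j|\le1-g$, $g\in[0,1]$, satisfies
$$\prod_j|1-\lambda_j|\ge e^{-2S/\sqrt\ell}g^{4S/\ell}. \tag{7}$$

(i) Let $w_s=(1+a_s/\eta^2)^{-1}$ and $\Theta=\operatorname{diag}(1-w_s)$. Expanding in principal minors,
$$\det(I+\Lambda/\eta^2)\ge\det\big(I+\Delta(I-Q)/\eta^2\big)=\Psi(U)\det(I-Q\Theta).$$
Row $s$ of $Q\Theta$ sums to $1-\sum_tQ_{st}w_t$. By the weighted AM–GM inequality,
$$\sum_tQ_{st}w_t\ge\prod_tw_t^{Q_{st}}\ge\Psi(U)^{-1/\ell}.$$
So the spectral radius of $Q\Theta$ is at most $1-\Psi(U)^{-1/\ell}$, and $\det(I-Q\Theta)>0$. Now apply (7).

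(ii) Let $1,\lambda_2,\dots,\lambda_S$ be the eigenvalues of $Q$. Summing the principal minors of order $S-1$ and using $a_s\le1$,
$$\det{}'\Lambda\ge\prod_sa_s\cdot\prod_{j\ge2}|1-\lambda_j|.$$
The matrix $Q-\mathbf 1b^T/\ell$ is nonnegative, has row sums $1-\sum_tb_t/\ell$, and agrees with $Q$ on $\mathbb C^S/\mathbb C\mathbf 1$. Thus, for $j\ge2$,
$$1-|\lambda_j|\ge\sum_tb_t/\ell\ge\prod_tb_t^{1/S}.$$
Apply (7) again. ∎

### D. Rigidity of unitary solutions

**Proposition 8.** *Fix $\eta\in(0,1]$. With probability at least $1-3e^{-S}$, (3) holds and every $U\in\mathcal U$ with $F(U)\le\eta S$ satisfies*
$$\min_{\Pi\in\mathcal P}\|U-\Pi\|_F^2\le e^{CS/m}\eta^2S.$$

*Proof.* Let $\alpha=C_3S/m$, with $C_3$ chosen below. We first show that $\Phi(U)\le e^{\alpha S}$ for all such $U$.

*1) One violation produces many.* Suppose that (3) and (5) hold, $F(U)\le\eta S$ and $\Phi(U)>e^{\alpha S}$. Let $\mathcal N$ be the set of $V\in\mathcal U$ that lie within operator distance $\eta$ of $U$ after their columns are multiplied by suitable phases. By Fact 3,
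$$\mu(\mathcal N)\ge c^{S^2}\eta^{\beta S(S-1)/2}. \tag{8}$$
Let $V\in\mathcal N$. By (4), $F(V)\le3C_1\eta S$. Since $\sqrt d$ is 1-Lipschitz, $\Phi(V)\ge3^{-S}\Phi(U)$. By (5) and the AM–GM inequality,
$$\Phi(V)\le C^S\Psi(V)\prod_s\Big(1+\frac{\|q(v_s)\|^2}{S\eta^2}\Big)\le C^S\Psi(V)\Big(1+\frac{F(V)^2}{S^2\eta^2}\Big)^S\le C_4^S\Psi(V).$$
So $\mathcal N$ is contained in $\mathcal X=\{V\in\mathcal D:F(V)\le3C_1\eta S\}$, where $\mathcal D$ is the deterministic set
$$\mathcal D=\{V\in\mathcal U:\ 3^{-S}e^{\alpha S}\le\Phi(V)\le C_4^S\Psi(V)\}.$$

*2) The expected measure of $\mathcal X$.* We have $R\le2S$ and $\ell\ge S/32$. Once $m$ exceeds an absolute constant, it follows that
$$(R-1)(1-4S/\ell^2)\ge\beta S/2+m/2.$$
For fixed $V\in\mathcal D$, Fact 1 and Lemma 7(i) then give
$$\begin{aligned}
\mathbb P\big(F(V)\le3C_1\eta S\big)&\le C^{S^2}\det(I+\Lambda/\eta^2)^{-(R-1)/2}\\
&\le C^{S^2}\Psi(V)^{-\beta S/4-m/4}\\
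&\le C^{S^2}e^{-\alpha mS/4}\,\Phi(V)^{-\beta S/4}.
\end{aligned}$$
Put $x=\beta(S-1)/2$. For a uniform unit vector $u$, each $1-|u_i|^2$ has law $\mathrm{Beta}(x,\beta/2)$, which stochastically dominates $\mathrm{Beta}(x,1)$. Therefore
$$\mathbb E\Big(1+\frac{d(u)}{\eta^2}\Big)^{-\beta S/2}\le S\int_0^\infty\frac{xt^{x-1}\,dt}{(1+t/\eta^2)^{x+\beta/2}}=Sx\,\mathrm B(x,\beta/2)\,\eta^{2x}\le2S^2\eta^{\beta(S-1)}.$$
By Fact 2, $\int\Phi^{-\beta S/4}d\mu\le(2S^2\eta^{\beta(S-1)})^{S/2}$. Hence
$$\mathbb E\,\mu(\mathcal X)\le C^{S^2}e^{-C_3S^2/4}\eta^{\beta S(S-1)/2}.$$
The power of $\eta$ is the same as in (8). For large $C_3$, Markov's inequality shows that $\mu(\mathcal X)$ reaches the right side of (8) with probability at most $e^{-S}$. Together with Lemmas 4 and 5, this proves the claim on $\Phi$.

*3) Exceptional columns.* Let $\tau=\eta^2e^{\alpha S/\ell}$. We show that $\sum_sd(u_s)\le C\tau S$, which is immediate if $\tau\ge1/2$.

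Otherwise, let $E=\{s:d(u_s)>\tau\}$. Since $\Phi(U)\le e^{\alpha S}$, we have $|E|\le\ell$. Each column outside $E$ has an entry of squared modulus above $1/2$, and these entries lie in distinct rows. After permuting rows, assume that they lie on the diagonal. The two off-diagonal blocks of a unitary matrix have equal Frobenius norms, so
$$\sum_{s\in E}a(u_s)\le\|U_{E^c,E}\|_F^2=\|U_{E,E^c}\|_F^2\le\sum_{s\notin E}d(u_s)\le\tau S.$$
By (5), $\sum_{s\in E}d(u_s)\le C_2(\tau+\eta^2)S$, as required.

Finally, match each column with $d(u_s)<1/2$ to its nearest axis, at squared distance at most $2d(u_s)$. Match the other columns to the remaining axes, at squared distance at most $2\le4d(u_s)$. This gives $\Pi\in\mathcal P$ with $\|U-\Pi\|_F^2\le C\tau S$. As $\alpha S/\ell\le32C_3S/m$ and $S/m\ge1/2$, the proposition follows. ∎

### E. Proof of Th. 1

Apply Proposition 8 with $\eta^2=C/K\le1$ to the matrix $U$ of Lemma 6. We obtain $\Pi\in\mathcal P$ with $\|T-\Pi\|_F^2\le e^{CS/m}S/K$. By (1),
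$$\frac1R\sum_r\|\hat H_r-H_r\Pi\|_F^2\le\|\bar\Gamma\|\,\|T-\Pi\|_F^2.$$
Since $T^{-*}-\Pi=T^{-*}(\Pi-T)^*\Pi$, we also have $\|\hat M-M\Pi\|_F\le\|M\|\|T^{-1}\|\|T-\Pi\|_F$. The remaining constants are absorbed because $S/m\ge1/2$. ∎

## V. Proof of the converse

The data are equivalent to $G_r=H_rO^*$, $r\in[R]$. We use the second moment method to show that two posterior samples of $O$ have small overlap; see [15] for this strategy. Given $O$ the data have a singular law, so we work first with relaxed constraints. In this section $\ell=\lceil S^{2/3}\rceil$ and $n=\beta K/2$.

### A. A relaxed model

Let $\mathbb Q$ be the law of a $K\times S$ matrix $X$ with independent standard Gaussian entries in $\mathbb F$. Put $\tau_s=\sqrt n(\|x_s\|^2/K-1)$. These are independent standardized $\mathrm{Gamma}(n)$ variables. Let $\xi(X)$ be the projection of $(\tau_s)_s$ onto $\mathbf 1^\perp$, and let
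$$E_\delta=\Big\{X:\ \|\xi(X)\|\le\delta,\ \sum_s\tau_s\ge0\Big\}.$$
In the relaxed model we draw $X_r\sim\mathbb Q(\cdot\mid E_\delta)$ independently and observe $Y_r=X_rO^*$.

The event $E_\delta$ depends only on the column norms, and it forces their ratios to tend to one as $\delta\to0$. So $(O,(\sqrt SY_r/\|Y_r\|_F)_r)$ converges in law to $(O,(G_r)_r)$.

Given $O$, the observation has density $L_O=\prod_r\mathbf 1\{Y_rO\in E_\delta\}/\mathbb Q(E_\delta)$ with respect to $\mathbb Q^R$. For $U=O^*O'$,
$$\mathbb E_{\mathbb Q^R}L_OL_{O'}=\kappa(U)^R,\qquad\kappa(U)=\frac{\mathbb Q(X\in E_\delta,\ XU\in E_\delta)}{\mathbb Q(E_\delta)^2}.$$

**Lemma 9.** *Let $n>2S$. For all sufficiently small $\delta$, depending on $S$ and $K$, and all $U\in\mathcal U$,*
$$\kappa(U)\le C(1-2S/n)^{-S}(\det{}'\Lambda)^{-1/2}.$$

*Proof.* We may assume $\det{}'\Lambda>0$. Let $k=S-1$, and let $v_\delta$ be the volume of a $\delta$-ball in $\mathbb R^k$.

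For $x,y\in\mathbf 1^\perp$, set $A=\operatorname{diag}(x)+U\operatorname{diag}(y)U^*$. The characteristic function of $(\xi(X),\xi(XU))$ at $(x,y)$ has modulus
$$\prod_j\big(1+\lambda_j(A)^2/n\big)^{-n/2}\le\big(1+\|A\|_F^2/n\big)^{-n/2}.$$
Moreover $\|A\|_F^2=\|x+Dy\|^2+y^T\Lambda y$. By Fourier inversion, the pair has a density bounded by
$$\frac{(\pi n)^k\,\Gamma(n/2-k)}{(2\pi)^{2k}\,\Gamma(n/2)}(\det{}'\Lambda)^{-1/2}\le(2\pi)^{-k}(1-2k/n)^{-k}(\det{}'\Lambda)^{-1/2}.$$
The numerator of $\kappa(U)$ is at most $v_\delta^2$ times this bound.

The density of $\tau_s$ is $\varphi(t)=\varphi(0)(1+t/\sqrt n)^{n-1}e^{-\sqrt nt}$, and Stirling's formula gives $\varphi(0)\ge(2\pi)^{-1/2}e^{-1/(12n)}$. For $0\le t\le S^{-1/2}$,
$$\log\frac{\varphi(t)}{\varphi(0)}\ge-\frac t{\sqrt n}-\frac{t^2}2\ge-\frac3{2S}.$$
Hence
$$\liminf_{\delta\to0}\frac{\mathbb Q(E_\delta)}{v_\delta}\ge\sqrt S\int_0^{S^{-1/2}}\varphi(t)^Sdt\ge c(2\pi)^{-S/2}.$$
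Dividing the two estimates proves the lemma. ∎

### B. Overlap of posterior samples

Fix $\gamma>0$, and let $\mathcal A=\{U:\sum_{i,s}|U_{is}|^4\ge\gamma S\}$. Let $O,O'$ be conditionally independent posterior samples in the relaxed model, and put $L=\int L_O\,d\mu(O)$. The triple $(O,O',Y)$ has density $L_OL_{O'}/L$, and $\mathbb P(L<e^{-S})\le e^{-S}$. Therefore
$$\mathbb P(O^*O'\in\mathcal A)\le e^{-S}+e^S\int_{\mathcal A}\kappa^R\,d\mu. \tag{9}$$

Since $\sum_i|U_{is}|^4\le\|u_s\|_\infty^2\le1-a(u_s)$, on $\mathcal A$ we have $\prod_sa(u_s)\le e^{-\gamma S}$. Set $p=(1-\epsilon/2)\beta S/2$ and $p'=4R/\ell$. Then $p-R\ge\epsilon S/4$ and $p'\le4S^{1/3}$. Lemma 9, the assumption $K/S\to\infty$, Lemma 7(ii) and Fact 2 give
$$\begin{aligned}
\int_{\mathcal A}\kappa^Rd\mu&\le e^{o(S^2)-\gamma\epsilon S^2/8}\int\prod_sa(u_s)^{-p/2}b(u_s)^{-p'/2}\,d\mu\\
&\le e^{o(S^2)-\gamma\epsilon S^2/8}\big(\mathbb E\,a(u)^{-p}b(u)^{-p'}\big)^{S/2}.
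\end{aligned}$$

It remains to bound the expectation. We have $a(u)=\|u_I\|^2$ and $b(u)=\|u_{I'}\|^2$ for one of at most $S^{2\ell}$ pairs $I'\subset I$ with $|I|=S-\ell$ and $|I'|=\ell$. For a fixed pair, $\|u_I\|^2$ and $\|u_{I'}\|^2/\|u_I\|^2$ are independent, with laws
$$\mathrm{Beta}\big(\tfrac\beta2(S-\ell),\tfrac\beta2\ell\big)\quad\text{and}\quad\mathrm{Beta}\big(\tfrac\beta2\ell,\tfrac\beta2(S-2\ell)\big).$$
For $0\le j\le x-2$,
$$\mathbb E\,\mathrm{Beta}(x,y)^{-j}=\frac{\Gamma(x-j)\Gamma(x+y)}{\Gamma(x)\Gamma(x+y-j)}\le(x+y)^{\min(j,y)},$$
because $\Gamma$ increases on $[2,\infty)$ and $(\log\Gamma)'(t)\le\log t$. For large $S$ this applies to the first variable with $j=p+p'$ and to the second with $j=p'$. Thus $\mathbb E\,a(u)^{-p}b(u)^{-p'}\le S^{4\ell}=e^{o(S)}$.

It follows that (9) tends to zero, with a bound that is uniform over all sufficiently small $\delta$.

### C. Proof of Th. 2

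Let $f(O)=\sum_s(o_so_s^*)^{\otimes2}$. Then $\langle f(O),f(O')\rangle=\sum_{i,s}|(O^*O')_{is}|^4\le S$. By the previous subsection,
$$\mathbb E\|\mathbb E[f\mid Y]\|_F^2\le(\gamma+o(1))S$$
for all sufficiently small $\delta$. To return to the original model we use the semicontinuity of the mean squared error, as in [16]. We have
$$\mathbb E\|\mathbb E[f\mid G]\|_F^2=\sup_\phi\ \mathbb E\big[2\operatorname{Re}\langle f,\phi(G)\rangle-\|\phi(G)\|_F^2\big],$$
where $\phi$ ranges over bounded continuous functions. Each term of the supremum is the limit, as $\delta\to0$, of the same term for the rescaled relaxed data. That term is at most $\mathbb E\|\mathbb E[f\mid Y]\|_F^2$. Since $\gamma$ is arbitrary,
$$\omega:=\frac1S\,\mathbb E\|\mathbb E[f\mid G]\|_F^2\to0.$$

Let $z_1,\dots,z_S\in\mathbb F^S$ be functions of the data, of norm at most one, and let $\nu>0$. Let $P$ project onto the eigenvectors of $\sum_tz_tz_t^*$ with eigenvalue above $\nu$. Its rank is at most $S/\nu$, so $\sum_s\|Po_s\|^2\le S/\nu$.

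Put $x_t=(I-P)z_t$ and $g=\sum_t(x_tx_t^*)^{\otimes2}$. Then $\|g\|_F^2\le\sum_{t,t'}|x_t^*x_{t'}|^2\le\nu S$, and therefore
$$\frac1S\,\mathbb E\sum_{s,t}|x_t^*o_s|^4=\frac1S\,\mathbb E\langle g,\mathbb E[f\mid G]\rangle\le\sqrt{\nu\omega}.$$
Now $\max_t|z_t^*o_s|\le\|Po_s\|+(\sum_t|x_t^*o_s|^4)^{1/4}$. By Jensen's inequality,
$$\mathbb E\,\frac1S\sum_s\max_t|z_t^*o_s|\le\nu^{-1/2}+(\nu\omega)^{1/8}.$$
The right side tends to zero when $\nu\to\infty$ slowly enough.

For the signals take $z_t=J^*\hat m_t$. For the kernels take $z_t=G_r^*\hat h_{rt}/\|G_r\|$. Here $h_{rs}=G_ro_s$, and by Lemma 4, $\|G_r\|^2=\|\Gamma_r\|\le1+C_1$ outside an event of probability $e^{-S}$. ∎

## VI. Conclusion

In the separable scheme, the sources can be estimated with half the receivers needed for uniqueness, and for long channels no smaller fraction is possible. Between the two thresholds the normalization equations have a continuum of solutions, and the volume selects an accurate one.

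The constants in Th. 1 are large, and we have not shown that the rate $1/K$ is optimal. We also do not know whether Th. 2 holds when $K/S$ stays bounded, or whether an efficient algorithm can work with $R=O(S)$.

## Appendix A: Log-concavity and integration on the unitary group

Normalizing a Wishart matrix by its diagonal shows that $\Gamma_r$ has density proportional to
$$\det(\Gamma_r)^{\beta(K-S+1)/2-1}$$
on the positive definite matrices with unit diagonal. The same holds for $M^*M$ in Th. 3, with $N$ in place of $K$. For $K>S$ the exponent is nonnegative, so every linear image of $(W_r)_r$ is log-concave.

**Fact 1.** *If $X$ is a log-concave vector in $\mathbb R^k$ with covariance $\Sigma$, then for $n\ge k$ and $\eta>0$,*
$$\mathbb P(\|X\|\le\eta\sqrt n)\le C^n\det(I+\Sigma/\eta^2)^{-1/2}.$$

Indeed, by the slicing theorem of Klartag and Lehec [13], a log-concave density on $\mathbb R^j$ with covariance $\Sigma'$ is bounded by $C^j(\det\Sigma')^{-1/2}$. Apply this to the projection of $X$ onto the $j$ eigendirections of $\Sigma$ with eigenvalue at least $\eta^2$. The ball of radius $\eta\sqrt n$ in $\mathbb R^j$ has volume at most $(2\pi)^{j/2}e^{n/2}\eta^j$. Finally use $\min(1,\eta^2/\lambda)\le2/(1+\lambda/\eta^2)$.

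**Fact 2** (Brascamp–Lieb inequality [12]). *If $f\ge0$ is a function on the unit sphere of $\mathbb F^S$ that is invariant under scalar phases, and $u$ is uniform, then*
$$\int\prod_sf(u_s)\,d\mu(U)\le\big(\mathbb Ef(u)^2\big)^{S/2}.$$

Theorem 6 of [12] concerns a connected compact Lie group with connected subgroups $\mathcal G_s$. Let $P_s$ project the Lie algebra onto the orthogonal complement of the Lie algebra of $\mathcal G_s$. If $\sum_s\frac12P_s\preceq I$, then $\int\prod_sf_s^{1/2}\le\prod_s(\int f_s)^{1/2}$ for right $\mathcal G_s$-invariant $f_s\ge0$. Take the group $SO(S)$ or $U(S)$, and let $\mathcal G_s$ fix $e_s$. Then $P_s$ keeps row and column $s$, so each entry is kept at most twice. Sign invariance extends the inequality to $O(S)$.

**Fact 3** ([17]). *For $0<\eta\le1$, an operator norm ball of radius $\eta$ in $\mathcal U$ has measure at least $c^{S^2}\eta^{\dim\mathcal U}$.*

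This is (8) in the real case. In the complex case $\dim\mathcal U=S^2$. Multiplying the columns by roots of unity of order $\lfloor1/\eta\rfloor$ gives at least $(2\eta)^{-S}$ disjoint balls inside $\mathcal N$, which yields (8).

**Fact 4** (Matrix-tree theorem [18]). *The principal minors of a matrix with zero row sums and off-diagonal entries $-w_{st}$ are polynomials in the $w_{st}$ with nonnegative coefficients.*

## Appendix B: Proofs of the auxiliary lemmas

### A. Proof of Lemma 4

Write $H_r$ as the column normalization of a standard Gaussian matrix $X$, and let $\rho=\mathbb E\|x_1\|$. By Hölder's inequality,
$$\rho^2\ge(\mathbb E\|x_1\|^2)^3/\mathbb E\|x_1\|^4\ge K/2.$$
Let $A$ be Hermitian, with zero diagonal and $\|A\|_F\le1$. Then
$$\operatorname{Tr}(AW_r)=\sqrt K\rho^{-2}\,\mathbb E[\operatorname{Tr}(AX^*X)\mid H_r].$$
The eigenvalues $\lambda_j$ of $A$ sum to zero, so for $|t|\le1/4$,
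$$\log\mathbb Ee^{t\operatorname{Tr}(AX^*X)}=-\frac{\beta K}2\sum_j\log(1-2t\lambda_j/\beta)\le2Kt^2.$$
By Jensen's inequality, $\mathbb Ee^{\theta\operatorname{Tr}(AW_r)}\le e^{8\theta^2}$ for $|\theta|\le\sqrt K/8$.

For unit $y,z$, the variable $\operatorname{Re}y^*W_rz$ has this form. By independence, the same bound holds for $\sum_rw_r\operatorname{Re}y^*W_rz$ when $w\in\mathbb R^R$ is a unit vector. Taking $\theta=\sqrt S/8$, this sum exceeds $C\sqrt S$ with probability at most $e^{-(C-1)S/8}$.

Take a union bound over $1/6$-nets for $w,y,z$, which have at most $13^{6S}$ triples. The supremum of the trilinear form is at most twice its maximum on these triples. ∎

### B. Proof of Lemma 5

Let $v$ be a unit vector with at most $\ell$ nonzero entries and $d(v)>0$. Write $v=v_je_j+x$, where $v_j$ is a largest entry, so that $\|x\|^2=d(v)$. Since $W_r$ has zero diagonal,
$$q(v)=\|x\|\,\mathcal B(y,z),\qquad y=2v_je_j+x,\quad z=x/\|x\|.$$
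By (6), $\operatorname{Var}(v^*W_rv)=\frac2\beta(1-\|v\|_4^4)\ge d(v)$. Hence $\mathcal B(y,z)$ has covariance at least the identity on $\mathbf 1^\perp$.

The pairs $(y,z)$ obtained in this way lie in at most $2^S$ balls of radius 3 and real dimension $2\beta\ell\le S/4$. So for $\theta\in(0,1)$ they have a $\theta$-net, consisting of such pairs, of size at most $C^S\theta^{-S/4}$. At each point of the net, Fact 1 gives
$$\mathbb P\big(\|\mathcal B(y,z)\|\le4C_1\theta\sqrt S\big)\le C^S\theta^{R-1}\le C^S\theta^{S/2}.$$
For a small absolute constant $\theta$, the union of these events has probability at most $e^{-S}$. Under (3), passing to the net changes $\mathcal B$ by at most $3C_1\theta\sqrt S$. Thus $\|q(v)\|\ge\theta\sqrt{Sd(v)}$ for all $\ell$-sparse unit $v$.

For a general unit vector $u$, keep its $\ell$ largest entries and normalize. This gives $v$ with $\|u-v\|\le2\sqrt{a(u)}$. By (4),
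$$\sqrt{d(u)}\le\sqrt{d(v)}+\|u-v\|\le C\big(\|q(u)\|/\sqrt S+\sqrt{a(u)}\big).\qquad∎$$

## Appendix C: Proof of Th. 3

Let $\Gamma_0=M^*M$. By (1), the constraints are
$$\operatorname{diag}(T^*\Gamma_rT)=\mathbf 1\quad(r\in[R]),\qquad\operatorname{diag}(T^{-1}\Gamma_0T^{-*})=\mathbf 1, \tag{10}$$
where the last is imposed only in the two-sided case.

*Uniqueness.* Vectors $t$ with at least two nonzero entries form, modulo a phase, a manifold of dimension $R_0+1$. For such $t$, the value $t^*\Gamma_rt$ is a nonconstant affine function of the off-diagonal entries of $\Gamma_r$. By the parametric transversality theorem, $\mathbf 1$ is almost surely a regular value of $t\mapsto(t^*\Gamma_rt)_r$ on this manifold. So its preimage is empty if $R\ge R_0+2$, and countable if $R=R_0+1$.

In the first case every column of $T$ has a single nonzero entry, necessarily of modulus one. This proves (a).

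In the second case the kernels leave countably many candidates $T$, up to column phases. If such a $T$ is not in $\mathcal P$, then $T^{-*}$ has a column $w$ with at least two nonzero entries. The condition $w^*\Gamma_0w=1$ then has probability zero, since $\Gamma_0$ has a density and is independent of the kernels. This proves sufficiency in (b).

*Non-uniqueness.* Let $R=R_0$, and fix the phases by taking the diagonal of $T$ to be real. Then (10) is a square real system of size $S(R_0+1)$. Its linearization at $T=I$ is
$$\operatorname{Re}(\Gamma_rX)_{ss}=0,\qquad\operatorname{Re}(X\Gamma_0)_{ss}=0.$$
Choose $\Gamma_0=I$ and $\operatorname{Re}(\Gamma_r)_{12}=1/2$ for all $r\ge1$. Choose all other off-diagonal real coordinates of the $\Gamma_r$ small and generic. The second equation gives $X_{ss}=0$. For each $s$, the first is then an $R_0\times R_0$ real system whose entries are free, except for at most one column equal to $\mathbf 1/2$. This system is generically invertible, so $I$ is a regular solution of (10).

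The Jacobian determinant at $I$ is therefore a nonzero polynomial in $\Gamma_0,\dots,\Gamma_{R_0}$, and it is almost surely nonzero. Deleting receivers leaves a surjective derivative, which proves (c).

In the example above, (10) has the second solution
$$T_0=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}^{-1/2}\oplus I_{S-2}.$$
Regard this second factorization as the true one. Its system has the regular solution $T_0^{-1}\notin\mathcal P$. By the implicit function theorem, a solution outside $\mathcal P$ persists for an open set of Gram matrices, and this set has positive probability. The same holds after deleting receivers, which proves necessity in (b). ∎
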